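# Weighted Sup-Norm Contractions and Optimistic Policy Iteration: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error bound $(\epsilon+2\alpha\delta)/(1-\alpha)^2$ for approximate optimistic policy iteration, in the weighted sup-norm model of Bertsekas [Ber12]. The standard proof, due to Thiery and Scherrer [ThS10], follows three coupled error sequences. We use instead a single scalar function of the current iterate, which dominates the distance to the optimum, is Lipschitz continuous, and is reduced by the factor $\alpha$ at each exact iteration. The argument requires only monotonicity and contraction, and allows the number of evaluation steps to vary arbitrarily or to be infinite. It also yields the other two principal results of [Ber12], on approximate policy iteration and on the convergence of optimistic policy iteration, together with their application to stochastic shortest path problems.

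## 1. INTRODUCTION

Optimistic (or modified) policy iteration [PuS78] lies between the two basic algorithms of dynamic programming (DP), value iteration (VI) and policy iteration (PI), but it lacks the property that makes each of them easy to analyze. Unlike PI, it need not improve its iterates monotonically. Unlike VI, its iteration need not be a contraction in any norm ([SGG12], Prop. 1).

Bertsekas [Ber12] studied the method in a weighted sup-norm version of Denardo's model [Den67]. His analysis culminates in the following theorem (Prop. 6.3 of [Ber12]). If the contraction modulus is $\alpha$, and the errors of policy evaluation and policy improvement are at most $\delta$ and $\epsilon$, then the costs of the generated policies $\mu^k$ satisfy

$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le\frac{\epsilon+2\alpha\delta}{(1-\alpha)^2}. \tag{1.1}$$

The theorem is stated under a "semilinear" condition, which is stronger than monotonicity and contraction.

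The proof in [Ber12] follows the one of Thiery and Scherrer [ThS10] for discounted Markovian decision problems (MDP). It bounds separately a Bellman residual, the distance from an iterate to the optimum, and the distance from that iterate to the cost of the current policy. The same scheme is used in the monograph [Ber18], Section 2.5.2, by Scherrer et al. [SGG12], by Lesner and Scherrer [LeS13], and by Li and Xie [LiX21]. It is the simplest earlier proof of Eq. (1.1) that we know. Convergence of the exact method is shown in [Ber12] by a separate chain of four lemmas, based on Rothblum [Rot79]; see also Canbolat and Rothblum [CaR13].

In this paper we replace both arguments by one lemma on a Lyapunov function, namely the amount by which $J$ exceeds $J^*$, plus $1/(1-\alpha)$ times the amount by which $TJ$ exceeds $J$. The only outside result used in the proof is the contraction mapping theorem.

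The ingredients have precedents. The second term of our function is the classical residual bound of MacQueen [Mac66] and Porteus [Por71]. In a discounted MDP it is also the constant that one adds to $J$ to obtain $TJ\le J$, a familiar device in convergence proofs (see [BeT96], Section 2.3). The two elementary estimates in Eq. (3.6) below appear in other forms in [ThS10] and in Lemma 6.2 of [Ber12]. A related potential, which combines an averaged value gap with a geometrically decaying correction, is used by Chen et al. [CLS26] for regularized policy mirror descent. What is new, to our knowledge, is that one function, depending neither on the policy nor on the number of evaluation steps, obeys a closed recursion that gives the sharp constant in Eq. (1.1).

Sections 2 and 3 contain the complete proof. Section 4 treats special cases, and Section 5 treats stochastic shortest path (SSP) problems.

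## 2. A MONOTONE CONTRACTION FRAMEWORK

We are given a set of states $X$, a nonempty control set $U(x)$ for each $x\in X$, and a positive weight function $v$ on $X$. A policy $\mu$ selects a control $\mu(x)\in U(x)$ at each state, and $\mathcal M$ is the set of policies. Let $B(X)$ be the Banach space of functions $J:X\mapsto\Re$ for which

$$\|J\|=\sup_{x\in X}\frac{|J(x)|}{v(x)}$$

is finite. A real-valued mapping $H(x,u,J)$ defines

$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{\mu\in\mathcal M}(T_\mu J)(x).$$

**Assumption 2.1: (Contraction)** The mappings $T$ and $T_\mu$ take $B(X)$ into itself, and there is an $\alpha\in(0,1)$ such that $\|T_\mu J-T_\mu J'\|\le\alpha\|J-J'\|$ for all $J,J'\in B(X)$ and $\mu\in\mathcal M$.

**Assumption 2.2: (Monotonicity)** For all $J,J'\in B(X)$ and $\mu\in\mathcal M$, the inequality $J\le J'$ implies $T_\mu J\le T_\mu J'$.

We will work with the one-sided distance

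$$d(J,J')=\min\{c\ge0\mid J\le J'+c\,v\}.$$

It satisfies the triangle inequality $d(J,J'')\le d(J,J')+d(J',J'')$, it is nondecreasing in its first argument, and

$$\|J-J'\|=\max\big\{d(J,J'),\,d(J',J)\big\}. \tag{2.1}$$

For $c=d(J,J')$, the two assumptions give $T_\mu J\le T_\mu(J'+cv)\le T_\mu J'+\alpha c\,v$. This inequality and its infimum over $\mu$ show that

$$d(T_\mu J,T_\mu J')\le\alpha\,d(J,J'),\qquad d(TJ,TJ')\le\alpha\,d(J,J'). \tag{2.2}$$

In particular $T$ is a contraction. By the contraction mapping theorem, $T$ and $T_\mu$ have unique fixed points $J^*$ and $J_\mu$ in $B(X)$, and $\|T_\mu^mJ-J_\mu\|\to0$ for every $J\in B(X)$. Accordingly we write $T_\mu^\infty J=J_\mu$.

The semilinear condition (Assumption 6.1 of [Ber12]) replaces the inequalities in our two assumptions by

$$M(T_\mu J-T_\mu J')\le\alpha M(J-J'),\qquad\text{where } M(y)=\sup_{x\in X}\frac{y(x)}{v(x)}. \tag{2.3}$$

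Since $d(J,J')=\max\{0,M(J-J')\}$, it implies the first inequality of Eq. (2.2), and hence both of our assumptions. We will not need it.

## 3. APPROXIMATE OPTIMISTIC POLICY ITERATION

Starting from any $J_0\in B(X)$, the algorithm produces policies $\mu^k$ and functions $J_k\in B(X)$ with

$$\|T_{\mu^k}J_{k-1}-TJ_{k-1}\|\le\epsilon,\qquad \|J_k-T_{\mu^k}^{m_k}J_{k-1}\|\le\delta,\qquad k=1,2,\ldots, \tag{3.1}$$

where the $m_k\in\{1,2,\ldots\}\cup\{\infty\}$ are arbitrary.

**Proposition 3.1: (Error Bound for Approximate Optimistic PI)** Under Assumptions 2.1 and 2.2, the policies of the algorithm (3.1) satisfy, for all $k\ge1$,

$$\|J_{\mu^k}-J^*\|\le\frac{2\alpha^k}{1-\alpha}\|J_0-J^*\|+\frac{(1-\alpha^k)\epsilon+2(\alpha-\alpha^k)\delta}{(1-\alpha)^2}. \tag{3.2}$$

In particular, the bound (1.1) holds.

The proof rests on three properties of the function

$$L(J)=d(J,J^*)+\frac{d(TJ,J)}{1-\alpha}. \tag{3.3}$$

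**Lemma 3.1:** Under Assumptions 2.1 and 2.2, the following hold for all $J,J'\in B(X)$.

(a) $\|J-J^*\|\le L(J)$.

(b) $L(J)\le L(J')+\dfrac{2}{1-\alpha}\|J-J'\|$.

(c) If $\|T_\mu J-TJ\|\le\epsilon$, then

$$L(T_\mu^mJ)\le\alpha L(J)+\frac{\epsilon}{1-\alpha},\qquad m=1,2,\ldots,\infty. \tag{3.4}$$

**Proof:** (a) We have $d(J^*,J)\le d(TJ^*,TJ)+d(TJ,J)\le\alpha\,d(J^*,J)+d(TJ,J)$, so that

$$d(J^*,J)\le\frac{d(TJ,J)}{1-\alpha}. \tag{3.5}$$

The result follows from Eq. (2.1).

(b) With $c=\|J-J'\|$, the triangle inequality and Eq. (2.2) give

$$d(J,J^*)\le c+d(J',J^*),\qquad d(TJ,J)\le\alpha c+d(TJ',J')+c.$$

It remains to note that $1+(1+\alpha)/(1-\alpha)=2/(1-\alpha)$.

(c) Let $m$ be finite, and put $Y=T_\mu^mJ$ and $r=d(T_\mu J,J)$. By Eq. (2.2), we have $d(T_\mu^{\ell+1}J,T_\mu^\ell J)\le\alpha^\ell r$ for all $\ell$. Adding these inequalities for $1\le\ell<m$, and using the one for $\ell=m$ together with $TY\le T_\mu Y$, we obtain respectively

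$$d(Y,J^*)\le d(T_\mu J,J^*)+\frac{\alpha-\alpha^m}{1-\alpha}\,r,\qquad d(TY,Y)\le\alpha^mr. \tag{3.6}$$

The terms in $\alpha^m$ cancel when we form $L(Y)$. Since $T_\mu J\le TJ+\epsilon v$ and $J^*=TJ^*$, it follows that

$$\begin{aligned}L(Y)&\le d(T_\mu J,J^*)+\frac{\alpha}{1-\alpha}\,d(T_\mu J,J)\\ &\le\epsilon+\alpha\,d(J,J^*)+\frac{\alpha}{1-\alpha}\big(\epsilon+d(TJ,J)\big)\\ &=\alpha L(J)+\frac{\epsilon}{1-\alpha}.\end{aligned}$$

The case $m=\infty$ follows in the limit, because $L$ is continuous by part (b). **Q.E.D.**

**Proof of Prop. 3.1:** By parts (b) and (c) of the lemma,

$$L(J_k)\le\alpha L(J_{k-1})+\frac{\epsilon+2\delta}{1-\alpha}. \tag{3.7}$$

Using part (a), then part (c) with $m=\infty$, and then Eq. (3.7) repeatedly, we obtain

$$\|J_{\mu^k}-J^*\|\le\alpha L(J_{k-1})+\frac{\epsilon}{1-\alpha}\le\alpha^kL(J_0)+\frac{(\alpha-\alpha^k)(\epsilon+2\delta)}{(1-\alpha)^2}+\frac{\epsilon}{1-\alpha}.$$

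Since $L(J^*)=0$, part (b) gives $L(J_0)\le2\|J_0-J^*\|/(1-\alpha)$, and Eq. (3.2) follows. **Q.E.D.**

For discounted MDP and constant $m_k$, the estimate (3.2) is known ([SGG12], Remark 2). It is attained with $\epsilon=0$ in an example of [LeS13], so the shorter argument loses nothing in that case. It does not, however, give the componentwise and $L_p$ estimates of those papers.

### Comparison with the Earlier Proof

In [Ber12], the errors $\delta$ and $\epsilon$ are carried through relations for three sequences. This leads to three asymptotic bounds, Eqs. (6.24)-(6.26) there, each of which depends on $\{m_k\}$. The dependence disappears only in a final calculation. Here it disappears within one iteration, leaving the single recursion (3.7). The evaluation error enters once, through a Lipschitz constant, and the policy cost needs no estimate of its own, being the case $m=\infty$.

The early cancellation also removes a difficulty. The derivation of Eq. (6.26) in [Ber12] replaces $\alpha^{m_k}$ by its upper limit in a term where it has a negative sign, a step that is not justified when $m_k$ oscillates. The adaptation in [LiX21] retains both the smallest and the largest $m_k$ in its bound. Equation (3.7) does not involve $m_k$ at all.

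## 4. SPECIAL CASES AND VARIANTS

### 4.1 Approximate Policy Iteration

For $m_k\equiv\infty$, the algorithm (3.1) is approximate PI, and Eq. (1.1) becomes Prop. 5.3 of [Ber12], which goes back to [BeT96] for discounted MDP. The associated one-step estimate (Prop. 5.4 of [Ber12]) is also immediate.

**Proposition 4.1: (Approximate Policy Improvement)** Under Assumptions 2.1 and 2.2, if $\|J-J_\mu\|\le\delta$ and $\|T_{\bar\mu}J-TJ\|\le\epsilon$, then

$$\|J_{\bar\mu}-J^*\|\le\alpha\|J_\mu-J^*\|+\frac{\epsilon+2\alpha\delta}{1-\alpha}.$$

**Proof:** Parts (a), (c), and (b) of Lemma 3.1 give

$$\|J_{\bar\mu}-J^*\|\le\alpha L(J)+\frac{\epsilon}{1-\alpha}\le\alpha L(J_\mu)+\frac{\epsilon+2\alpha\delta}{1-\alpha}.$$

Since $TJ_\mu\le T_\mu J_\mu=J_\mu$, we have $L(J_\mu)=d(J_\mu,J^*)\le\|J_\mu-J^*\|$. **Q.E.D.**

### 4.2 Convergence of Optimistic Policy Iteration

Without errors we recover Prop. 6.1 and Lemma 6.4 of [Ber12], with the factor $k+1$ of that lemma replaced by 2.

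**Proposition 4.2: (Convergence of Optimistic PI)** Under Assumptions 2.1 and 2.2, consider the algorithm (3.1) with $\delta=\epsilon=0$ and finite $m_k$, and let $\|J_0-TJ_0\|\le c$. Then for all $k\ge1$,

$$J_k-\frac{2\alpha^k}{1-\alpha}\,c\,v\le J^*\le J_k+\frac{\alpha^{m_1+\cdots+m_k}}{1-\alpha}\,c\,v.$$

Hence $\|J_k-J^*\|\to0$. If $\mathcal M$ is finite, then $J_{\mu^k}=J^*$ for all sufficiently large $k$.

**Proof:** From $\|J_0-J^*\|\le c+\alpha\|J_0-J^*\|$ we get $\|J_0-J^*\|\le c/(1-\alpha)$, and so $L(J_0)\le2c/(1-\alpha)$. The left inequality now follows from Eq. (3.7). The second estimate of Eq. (3.6) reads

$$d(TJ_k,J_k)\le\alpha^{m_k}d(TJ_{k-1},J_{k-1}),$$

and together with Eq. (3.5) it gives the right inequality. Finally, $\|J_{\mu^k}-J^*\|\to0$ by Eq. (3.2). If $\mathcal M$ is finite, this sequence takes finitely many values, so it is eventually zero. **Q.E.D.**

### 4.3 Weighted Policy Evaluation

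The original theorem of [ThS10] allows $T_\mu^mJ$ to be replaced by $Y=\sum_{\ell\ge1}\lambda_\ell T_\mu^\ell J$, where the $\lambda_\ell$ are nonnegative and add to 1. Our proof covers this variant when the $T_\mu$ are affine, as they are in an MDP. In that case

$$T_\mu Y-Y=\sum_{\ell\ge1}\lambda_\ell\big(T_\mu^{\ell+1}J-T_\mu^\ell J\big),$$

so by averaging, both estimates of Eq. (3.6) hold with $\sum_\ell\lambda_\ell\alpha^\ell$ in place of $\alpha^m$. The same cancellation occurs, and Eq. (3.2) follows as before.

## 5. STOCHASTIC SHORTEST PATH PROBLEMS

Consider an undiscounted problem with states $1,\ldots,n$ and a cost-free absorbing destination, for which

$$H(i,u,J)=g(i,u)+\sum_{j=1}^np_{ij}(u)J(j).$$

Each $U(i)$ is a compact metric space, each $p_{ij}(\cdot)$ is continuous, and each $g(i,\cdot)$ is real-valued and lower semicontinuous. These are the regularity conditions of [BeT91], on which [Ber12] relies, and they hold automatically for finite control sets.

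Let $P_\mu$ be the $n\times n$ substochastic matrix with entries $p_{ij}\big(\mu(i)\big)$. As in [Ber12], we suppose that every policy is *proper*, or equivalently that $P_\mu^k\to0$ for all $\mu$. The next result is classical (see Veinott [Vei69], who credits A. J. Hoffman, and [BeT96], Prop. 2.2). We include a proof for completeness.

**Proposition 5.1:** If all policies are proper, there exist a positive vector $v$ and an $\alpha\in(0,1)$ for which Assumptions 2.1 and 2.2 hold.

**Proof:** Monotonicity is clear, and $TJ$ is finite by compactness and lower semicontinuity. Let $e=(1,\ldots,1)$ and

$$(Sw)(i)=\max_{u\in U(i)}\sum_{j=1}^np_{ij}(u)w(j).$$

The mapping $S$ is monotone, continuous, and positively homogeneous, with $Se\le e$. Thus $S^ke$ decreases to some $w\ge0$ with $Sw=w$. For a policy $\mu$ that attains the maximum in $Sw$, we have $w=P_\mu w=P_\mu^kw\to0$, so $w=0$.

It follows that $S^Ne\le e/2$ for some $N$, and hence $S^ke\le2^{-\lfloor k/N\rfloor}e$. The vector $v=\sum_{k\ge0}S^ke$ is therefore finite and positive, and for every $\mu$,

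$$P_\mu v\le\sum_{k\ge0}S^{k+1}e=v-e\le\alpha v,$$

where $\alpha\in(0,1)$ is any number with $\alpha\ge\max_i\big(v(i)-1\big)/v(i)$. Since $T_\mu J-T_\mu J'=P_\mu(J-J')$, Assumption 2.1 follows. **Q.E.D.**

Consequently, Props. 3.1, 4.1, and 4.2 hold for SSP problems, with any pair $(v,\alpha)$ that satisfies Assumption 2.1, including the pair used in [Ber12]. This gives the three SSP results announced there. The following example shows that dispensing with the semilinear condition matters for the last of them.

**Example 5.1 (Failure of the Semilinear Condition)**

Applying Eq. (2.3) to the pairs $(J+v,J)$ and $(J,J+v)$, we see that it forces $T_\mu(J+v)=T_\mu J+\alpha v$. In an SSP problem this means that $P_\mu v=\alpha v$ for all $\mu$. If some control leads to the destination in one step with probability 1, then some $P_\mu$ has a zero row, and the equality fails for every positive $v$ and every $\alpha\in(0,1)$.

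Thus the SSP error bound in Prop. 7.4 of [Ber12] is not in general a special case of Prop. 6.3 of that paper. It is nevertheless correct, by our Prop. 3.1. This gain in generality comes simply from using $d$, which truncates $M$ at zero.

## 6. CONCLUSIONS

Although optimistic PI need not be a contraction, each exact iteration reduces the function $L$ of Eq. (3.3) by at least the factor $\alpha$. The errors of improvement and evaluation add at most $\epsilon/(1-\alpha)$ and $2\delta/(1-\alpha)$, respectively. The convergence of the method and the error bounds for its approximate forms then follow by summing a geometric series, under monotonicity and contraction alone.
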